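\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Tab}{\operatorname{Tab}}

\title{Sharp Universality Theorems for Generative Models:\\ Latent Dimension Replaces Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khrulkov and Oseledets proved that a neural network can map a latent cube onto a set arbitrarily close, in Hausdorff distance, to any compact connected manifold. We determine how large this network has to be. For ReLU generators of width $w$, depth $L$ and latent dimension $k\le w$, the worst-case error on $s$-smooth manifolds of dimension $d\ge2$ has the exact order $(w^2L^2\,k\log(2w/k))^{-s/d}$, provided that $w$ and $L$ exceed a constant and $L$ is at most polynomial in $w$. Optimal approximation of a parametrization gives only $(w^2L^2\log w)^{-s/d}$. Thus latent coordinates keep improving the rate far beyond $k=d$, and generators of bounded depth need no more neurons, up to a constant, than generators of arbitrary depth. For curves there is no such gain. We also prove that, with a large latent space, one hidden layer of $O(\varepsilon^{-2}\log(1/\varepsilon))$ sigmoidal neurons reaches accuracy $\varepsilon$ on a manifold of any dimension.
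\end{abstract}

\section{Introduction}
A generative model produces data by applying a neural network to a point of a latent space. If the data lie on a manifold, the image of the latent space should come close to every point of the manifold and contain nothing far from it. \citet{ko} expressed this requirement through the Hausdorff distance. Their Geometric Universality Theorem says that it can be met to any accuracy, for every compact connected $d$-dimensional manifold, by a network on the $d$-cube. The theorem gives no bound on the size of the network, and they left such bounds as an open problem.

Their proof fixes a smooth map from the cube onto the manifold and approximates that map. With the optimal function approximation theorem of \citet{nagler}, this route gives the error $(w^2L^2\log w)^{-s/d}$ for smoothness $s$, width $w$ and depth $L$. A generator, however, need not follow any fixed parametrization, and its latent dimension $k$ may be much larger than $d$. Can it profit from this freedom?

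We show that it can, and by exactly how much. For $d\ge 2$ and $1\le k\le w$, the optimal worst-case error has the order
\begin{equation}\label{eq:law}
\Big(w^2L^2\cdot k\log\frac{2w}{k}\Big)^{-s/d}.
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) holds as soon as $w$ and $L$ exceed a constant. The lower bound (Theorem~\ref{thm:lower}) allows arbitrary real weights and matches it whenever $\log L=O(k\log(2w/k))$, in particular whenever $L\le w^{O(1)}$. At bounded depth and $k=w$ the error is $w^{-3s/d}$, in place of $(w^2\log w)^{-s/d}$. We deduce that the smallest possible number of neurons, and the smallest possible number of weights, are each attained at bounded depth up to a constant factor (Corollary~\ref{cor:size}). For $d=1$ the answer is \eqref{eq:law} with $k$ replaced by $1$.

The reason for the gain is that one weight can store many digits. Reading these digits takes many layers, but the latent coordinates can \emph{guess} them, and a guess can be checked in few layers. The difficulty is that wrong guesses, and all points between a wrong guess and the right one, must also be mapped near the manifold. We handle them by sliding the output along the manifold to a short curve which the network can draw without guessing.

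Finally, we return to the architecture of the original theorem, one hidden layer with a bounded activation. There a large latent space makes the exponent in the number of hidden neurons independent of both dimension and smoothness (Theorem~\ref{thm:shallow}). All our results concern expressive power. We do not discuss training, and we do not restrict the magnitude or precision of the weights.

\section{Related work}
Quantitative results on generators mostly use the Wasserstein distance. \citet{bailey} raise the dimension of uniform noise by space-filling curves. \citet{ylw} obtain the rate $(w^2L)^{-1/d'}$ from one latent variable, for any $d'$ above the intrinsic dimension. \citet{dahal} treat manifolds with $k=d+1$, and \citet{wang} allow every $k$, with a rate that is the same for all $k>d$. For uniform approximation of smooth functions, the work of \citet{yar18}, \citet{yz}, \citet{lu}, \citet{shen} and \citet{yang} led to the rate $(w^2L^2\log w)^{-s/d}$, proved for all $s$, and with bounded weights, by \citet{nagler}. This gives the best earlier Hausdorff bound known to us. We claim no novelty for our upper bound when $k$ is bounded or $d=1$.

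Several of our tools are borrowed. Digit extraction is due to \citet{bmm}, approximate multiplication to \citet{yar17}, and the median device to \citet{lu}. Coding a function by increments of its Taylor polynomials goes back to \citet{kt} and was used for networks by \citet{yz}. Describing a set as the range of a map that checks a witness, and otherwise returns a default value, is standard in proof complexity \citep{cook,beyersdorff}. Our construction is a continuous version of this idea. The lower bound builds on the sign counting of \citet{warren}, \citet{gj} and \citet{bhlm}, and on the usual family of bump perturbations. The shallow construction uses set systems with small intersections, as in \citet{nw}.

\section{Notation and assumptions}
We fix integers $n>d\ge1$ and a real $s\ge1$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $d,n,s$. Logarithms are binary. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Distances to sets and the Hausdorff distance
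\[
d_H(X,Y)=\max\Big\{\sup_{x\in X}\dist(x,Y),\ \sup_{y\in Y}\dist(y,X)\Big\}
\]
refer to the maximum norm. The latent space is $I_k=[-1,1]^k$. Any other box may be used, since a rescaling can be absorbed in the first layer.

Let $r=\lceil s\rceil-1$. We write $\|F\|_{C^s}\le1$ if the partial derivatives of $F$ of order at most $r$ are bounded by $1$, and those of order $r$ are $(s-r)$-H\"older with constant $1$. Let $\mathfrak M$ be the class of smooth compact connected $d$-dimensional manifolds $\M\subset\R^n$ of the form $\M=F([0,1]^d)$ with $\|F\|_{C^s}\le1$. The map $F$ need not be injective.

Let $\sigma(x)=\max(x,0)$, and let $\mathcal N(k,w,L)$ be the set of fully connected networks $\R^k\to\R^n$ with activation $\sigma$ and $L$ hidden layers of $w$ neurons. Smaller networks belong to it after padding. We study
\[
E(k,w,L)=\sup_{\M\in\mathfrak M}\ \inf_{f\in\mathcal N(k,w,L)}d_H(f(I_k),\M).
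\]
For $1\le k\le w$ we put
\[
b=b(k,w)=k\log(2w/k),\qquad\text{so that}\qquad \max\{k,\log 2w\}\le b\le 2w .
\]

\section{Background}
We use the following known results.

\subsection{Parametrization of a manifold}
\begin{lemma}[{\citealp[Lemma 5.1]{ko}}]\label{lem:param}
Every smooth compact connected $d$-dimensional manifold in $\R^n$ is the image of a $d$-cube under a smooth map.
\end{lemma}
Hence every such manifold belongs to $\mathfrak M$ after a dilation. Upper bounds for $\mathfrak M$ apply to it with a constant depending on the manifold.

\subsection{Piecewise linear functions}
\begin{lemma}[{\citealp{daub}; in this form \citealp[Lemma 4.2]{yang}}]\label{lem:table}
A continuous piecewise linear function on a bounded interval with at most $6w^2L$ breakpoints is computed by a ReLU network of width $6w+2$ and depth $2L$.
\end{lemma}

\subsection{Sign patterns}
Signs take values in $\{-,0,+\}$.
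\begin{theorem}[\citealp{milnor,warren,pr}]\label{thm:signs}
Consider real polynomials of degree at most $D\ge1$ in $P$ variables. The common zero set of any family of them has at most $(2D)^P$ connected components. Any $q\ge P$ of them take at most $(CDq/P)^P$ sign vectors, where $C$ is absolute.
\end{theorem}
We also need two linear facts \citep[see][]{om}. First, for $w\ge k$ affine functions on $\R^k$, the set of those that are positive at a point takes at most $(ew/k)^k$ values. Second, the signs of all minors of a matrix $A$ determine the set of sign vectors of $Av$, as $v$ varies. Adding a row for the constant function $1$, we see that the sign vectors taken by $\ell$ affine functions on $\R^k$ are determined by the signs of at most $\binom{\ell+k+2}{k+1}$ minors, each of order at most $k+1$.

\section{Quantitative Geometric Universality Theorem}\label{sec:upper}
Fix $w\ge4$, $L\ge1$, $1\le k\le w$, and $\M=F([0,1]^d)$ with $\|F\|_{C^s}\le1$. This section does not use that $\M$ is a manifold.

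Call a number \emph{short} if its absolute value is at most $w^{O(L)}$. Call a ReLU network \emph{light} if it has width $O(w)$, depth $O(L)$ and $O(wL)$ nonzero parameters. We carry values through layers by $x=\sigma(x)-\sigma(-x)$. We also insert such a layer whenever we compose two networks, so that parameter counts add up to a constant factor. A bounded number of light networks with $O(w)$ inputs and outputs, composed or run in parallel, is then light. Absolute values, minima and medians of three numbers are networks of constant size.

\subsection{Elementary operations}
\begin{lemma}\label{lem:ops}
Light networks can perform the following tasks.
\begin{enumerate}
\item[(a)] Compute $(j,v)\mapsto A_j(v)$ for integers $0\le j<J=O(w)$ and $v$ in a given bounded set. Here the $A_j$ are affine maps into $\R^{O(1)}$ with $O(w)$ nonzero coefficients in total. This takes $O(1)$ layers and $O(w)$ parameters.
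\item[(b)] For a given $\eta>0$, compute $\lfloor t\rfloor$ for short $t\ge0$ with fractional part at most $1-\eta$. In particular, divide a short integer $t\ge 0$ by a given positive integer, with remainder.
\item[(c)] Compute $\dist(t,\Z)$ on $[0,q^J]$, for integers $2\le q\le2w$ and $J=O(L)$. This takes width $O(q)$ and $O(qL)$ parameters.
\item[(d)] Evaluate a fixed polynomial in $O(1)$ variables at short arguments, with error at most $1$.
\item[(e)] Fix an alphabet of $2^\alpha=O(1)$ affine self-maps of $\R^{O(1)}$, and identify words of length $\ell=O(L\log w)$ with integers $0\le\zeta<2^{\alpha\ell}$. Given $\zeta$ and $\tau\in\{0,\dots,\ell\}$, compute the result of applying the first $\tau$ letters of $\zeta$, in order, to the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For large $\Lambda$, use $\sum_i\big[\sigma(A_i(v)-\Lambda|j-i|)-\sigma(-A_i(v)-\Lambda|j-i|)\big]$ in each coordinate.

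(b) Let $H$ be the ramp equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[0,\infty)$. If $t<w^{j+1}$, then $\lfloor t/w^j\rfloor=\sum_{a=1}^{w-1}H(t-aw^j)$. Subtract $w^j\lfloor t/w^j\rfloor$ from $t$, which preserves the fractional part, and repeat. After $O(L)$ steps the subtracted terms sum to $\lfloor t\rfloor$. To divide by $Q$, apply this to $t/Q$ with $\eta=1/Q$.

(c) The map $T_q(x)=\dist(qx,2\Z)$ has $q$ linear pieces on $[0,1]$, and its $J$-th iterate is $\dist(q^Jx,2\Z)$. This gives $y=\dist(t,2\Z)$, and $\dist(t,\Z)=\min(y,1-y)$.

(d) Let $\phi(x)=x(1-x)$ on $[0,1]$, and let $\bar\phi$ be its piecewise linear interpolant at the multiples of $1/w$. Then $\phi=\bar\phi+w^{-2}\phi\circ T_w$. Iterating $J$ times gives $\phi$, and hence $x^2$, with error at most $w^{-2J}$. Rescaling and polarization give products. A bounded number of products of short numbers amplifies the error by a short factor, so $J=O(L)$ suffices.

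(e) Put $\rho=\lceil\log w/(2\alpha)\rceil$. Pad the word at its end and cut it into $O(L)$ blocks of $\rho$ letters. Extract the blocks $a_0,a_1,\dots$ one at a time as in (b); they are digits in base $2^{\alpha\rho}=O(\sqrt w)$. Of block $j$ we must apply the first $\tau_j=\min(\sigma(\tau-j\rho),\rho)$ letters. Their composition is an affine map determined by the integer $a_j(\rho+1)+\tau_j=O(w)$, so (a) applies it in $O(1)$ layers.
\end{proof}

\subsection{Drawing the manifold along a walk}
Let $m\ge2$ be a short integer, and put
\[
\varepsilon=m^{-s},\qquad \Gamma=\{0,\dots,m-1\}^d,\qquad \lambda=L\lceil\log w\rceil .
\]
A \emph{walk} is a sequence in $\Gamma$ with $\|y_{\tau+1}-y_\tau\|\le1$. A walk can be lengthened by repeating its last vertex. For $y\in\Gamma$, take the Taylor polynomial of degree $r$ of $\xi\mapsto m^sF((y+\xi)/m)$ at $0$, and round its coefficients to integers. The resulting $\R^n$-valued polynomial $p_y$ satisfies
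\begin{equation}\label{eq:taylor}
\|F((y+\xi)/m)-\varepsilon p_y(\xi)\|\le C\varepsilon\qquad\text{if }\|\xi\|\le2\text{ and }y+\xi\in[0,m]^d.
\end{equation}
The \emph{state} $X(y)=(y,p_y)$ is a vector of $O(1)$ integers of size $O(m^s)$.

\begin{lemma}\label{lem:code}
There are an integer $\nu=O(\lambda)$ and a light network $\Dec$ such that every walk $y_0,\dots,y_{\lambda-1}$ has an integer \emph{code} $0\le\zeta<2^\nu$ with $\Dec(\zeta,\tau)=X(y_\tau)$ for $\tau=0,\dots,\lambda-1$.
\end{lemma}
\begin{proof}
Let $y,y+e\in\Gamma$ with $\|e\|\le1$. The polynomial $p_{y+e}-p_y(\cdot+e)$ has integer coefficients and degree at most $r$. By \eqref{eq:taylor} it is bounded by a constant on $[0,1]^d$. So it lies in a finite set $\Pi$ depending only on $d,n,s$. Each step of a walk therefore changes the state by one of the $O(1)$ affine maps
\[
(y,p)\mapsto(y+e,\ p(\cdot+e)+\pi),\qquad e\in\{-1,0,1\}^d,\ \pi\in\Pi.
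\]
Add to this alphabet the maps $X\mapsto2X+e'$, where $e'$ has entries in $\{-1,0,1\}$. By binary expansion, every state is reached from the origin by exactly $\ell_0$ of the added letters, for some $\ell_0=O(\log m)=O(\lambda)$. The code is the word that builds $X(y_0)$ in this way and then follows the walk. Apply Lemma~\ref{lem:ops}(e) to its first $\ell_0+\tau$ letters.
\end{proof}

The next lemma passes from integer time to real time without leaving the neighbourhood of $\M$.

\begin{lemma}\label{lem:interp}
Let $G(\tau,g)$ be a ReLU network with an auxiliary input $g$, and let $T$ be a short integer. There is a network $\widetilde G(t,\xi,g)$, made of three copies of $G$ and $O(1)$ light networks, with the following property. If $g$ is such that $G(\tau,g)=X(y_\tau)$ along some walk $y_0,\dots,y_T$, then for all $\xi\in[0,1]^d$,
\begin{align}
\dist(\widetilde G(t,\xi,g),\M)&\le C\varepsilon&&\text{for real }t\in[0,T],\label{eq:near}\\
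\|\widetilde G(t,\xi,g)-F((y_t+\xi)/m)\|&\le C\varepsilon&&\text{for integer }t\in[0,T].\label{eq:cover}
\end{align}
\end{lemma}
\begin{proof}
For $a=0,1,2$, apply Lemma~\ref{lem:ops}(b) with $\eta=1/4$ to $t+a/3$. Feed the result to $G$ and call the output $(y^a,p^a)$. With coordinatewise medians, define
\[
x=\med(y^0,y^1,y^2)+\xi,\qquad \widetilde G=\med_{a}\ \varepsilon\, p^a(x-y^a),
\]
where the polynomials are evaluated by Lemma~\ref{lem:ops}(d).

At most one of the numbers $t+a/3$ has fractional part above $3/4$. So for two values of $a$ the floor is correct, and the pairs $(y^a,p^a)$ are the states of equal or consecutive vertices of the walk. The median lies coordinatewise between these two vertices. Hence $x\in[0,m]^d$, and $\|x-y^a\|\le2$ for both. By \eqref{eq:taylor}, two of the three arguments of the last median are within $C\varepsilon$ of $F(x/m)$, and therefore so is the median. This proves \eqref{eq:near}. For integer $t$ all three floors equal $t$, so $x=y_t+\xi$, which gives \eqref{eq:cover}.
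\end{proof}

Let $K$ be a short integer. A \emph{$K$-table} is the piecewise linear interpolant of $O(K)$ prescribed values at consecutive integers. A \emph{$K$-network} is a network made of $O(1)$ $K$-tables and $O(1)$ light networks.

\begin{lemma}\label{lem:stored}
For every walk with $O(K\lambda)$ vertices there is a $K$-network $S(t,\xi)$ satisfying \eqref{eq:near} and \eqref{eq:cover} in place of $\widetilde G$. If $m^d\le K\lambda$, there is a $K$-network $f$ with $d_H(f(I_1),\M)\le C\varepsilon$.
\end{lemma}
\begin{proof}
Cut the walk into pieces of $\lambda$ vertices and store their codes in a $K$-table $\Tab$. Apply Lemma~\ref{lem:interp} to $G(\tau)=\Dec(\Tab(\lfloor\tau/\lambda\rfloor),\tau\bmod\lambda)$. This gives $S$.

For the second claim, use a walk $y_0,\dots,y_T$ that visits each point of $\Gamma$ once, and put $N=\lceil m^s\rceil$. By $d$ divisions with remainder, a light network maps the integers in $[0,(T+1)N^d)$ onto the pairs $(t,\xi)$ with $t\in\{0,\dots,T\}$ and $N\xi\in\{0,\dots,N-1\}^d$. Clip its output to $[0,T]\times[0,1]^d$ and apply $S$. By \eqref{eq:near}, every real input is mapped within $C\varepsilon$ of $\M$. By \eqref{eq:cover} and the Lipschitz continuity of $F$, every point of $\M$ is within $C\varepsilon$ of the image of an integer input.
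\end{proof}

\subsection{Guessing the digits of a weight}
So far a table entry describes $\lambda\asymp L\log w$ cells of the grid. We now raise this number to $Lb$. We first arrange the grid as a comb.

\begin{lemma}\label{lem:comb}
Let $m$ be a power of two, and suppose that $m\le K$ and $m^d\le K\beta$ with $\beta\ge1$. There is a walk $y_0,\dots,y_T$ with at most $4K$ vertices (the \emph{spine}), and for each $i$ a walk starting at $y_i$ with at most $4\beta$ vertices (the $i$-th \emph{tooth}), such that the teeth cover $\Gamma$.
\end{lemma}
\begin{proof}
A connected set of $N$ grid points is covered by a walk with at most $2N$ vertices, starting at any of its points: go around a spanning tree. Let $\beta'$ be the least power of two with $\beta'\ge\min(\beta,m^d)$. Write $\beta'=m^ja$, where $0\le j<d$ and $a$ divides $m$. Partition $\Gamma$ into boxes whose first $j$ sides have $m$ points, whose next side has $a$ points, and whose other sides have one point. There are $m^d/\beta'\le K$ boxes. Their lowest corners, together with the points of $\Gamma$ on the $(j+1)$-st axis, form a connected set of at most $K+m\le2K$ points. Let the spine cover this set. At a corner let the tooth cover the corresponding box, and elsewhere let it be constant.
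\end{proof}

\begin{proposition}\label{prop:guess}
Let $m\ge 2$ be a power of two with $m\le K$ and $m^d\le KLb$. There is a $K$-network $f$ on a box of dimension $O(k)$ whose image is within Hausdorff distance $Cm^{-s}$ of $\M$.
\end{proposition}
\begin{proof}
Take the comb of Lemma~\ref{lem:comb} with $\beta=Lb$. Let $S$ be the network of Lemma~\ref{lem:stored} for the spine $y_0,\dots,y_T$.

\emph{The guess.} Lengthen each tooth to $J\lambda$ vertices, where $J=\lceil4Lb/\lambda\rceil=O(b/\log w)$. A tooth is then described by $J$ codes. Let $q\ge2$ be the power of two with $w/k<q\le2w/k$, and let $Q=q^L$. In base $Q$ a code has $\lceil\nu/(L\log q)\rceil=O(\log w/\log q)$ digits. So the $i$-th tooth is described by a vector
\[
g^{(i)}\in\{0,\dots,Q-1\}^{k'},\qquad k'=O(b/\log q)=O(k).
\]
For $g\in[0,Q-1]^{k'}$, let $\zeta_j(g)$ be the linear form that assembles the $j$-th code from its digits. These forms involve disjoint sets of coordinates. By Lemma~\ref{lem:ops}(a,b), a light network computes
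\[
G(\tau,g)=\Dec\big(\zeta_{\lfloor\tau/\lambda\rfloor}(g),\ \tau\bmod\lambda\big),\qquad \tau=0,\dots,J\lambda-1 .
\]
Lemma~\ref{lem:interp} turns it into a light network $\widetilde G(v,g)$, where $v=(t,\xi)$ ranges over $V=[0,J\lambda-1]\times[0,1]^d$. For $g=g^{(i)}$ it satisfies \eqref{eq:near} and \eqref{eq:cover} along the $i$-th tooth.

\emph{The check.} Let $\Tab$ be the $K$-table with $\Tab(i)=\sum_jg^{(i)}_jQ^{j-1}$. For $u\in[0,T]$ define
\[
\Delta(u,g)=\dist(u,\Z)+\sum_{j=1}^{k'}\dist(g_j,\Z)+\Big|\sum_{j=1}^{k'}g_jQ^{j-1}-\Tab(u)\Big| .
\]
This is a $K$-network. Indeed, by Lemma~\ref{lem:ops}(c) the $k'$ terms of the first sum are computed in parallel with width $O(k'q)=O(w)$ and $O(wL)$ parameters. Since expansions in base $Q$ are unique, $\Delta$ vanishes exactly at the pairs $(i,g^{(i)})$.

\emph{The generator.} On the box $[0,T]\times V\times[0,Q-1]^{k'}$ put
\begin{align*}
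f_0(u,v,g)&=S(u,0)+\widetilde G(v,g)-\widetilde G(0,g),\\
f(u,v,g)&=f_0(u,v',g),\qquad v'=\sigma\big(v-\Lambda\Delta(u,g)\mathbf 1\big)\in V,
\end{align*}
where $\mathbf 1$ is the vector of ones and $\Lambda$ is chosen below. Both $S(i,0)$ and $\widetilde G(0,g^{(i)})$ are within $C\varepsilon$ of $F(y_i/m)$. Therefore
\begin{equation}\label{eq:right}
\|f_0(i,v,g^{(i)})-\widetilde G(v,g^{(i)})\|\le C\varepsilon\qquad\text{for all }v\in V.
\end{equation}
At $(u,g)=(i,g^{(i)})$ we have $v'=v$. The teeth cover $\Gamma$, so \eqref{eq:cover} and \eqref{eq:right} show that every point of $\M$ is within $C\varepsilon$ of the image of $f$.

Conversely, $f_0$ is uniformly continuous on the box, and $\Delta$ is bounded away from zero outside any neighbourhood of its zeros. Hence there is $\delta>0$ such that, whenever $\Delta(u,g)<\delta$, some $i$ satisfies
\[
\|f_0(u,v,g)-f_0(i,v,g^{(i)})\|\le\varepsilon\qquad\text{for all }v\in V.
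\]
Set $\Lambda=J\lambda/\delta$. If $\Delta(u,g)<\delta$, then \eqref{eq:right} and \eqref{eq:near}, applied at $v'$, put $f(u,v,g)$ within $C\varepsilon$ of $\M$. If $\Delta(u,g)\ge\delta$, then $v'=0$ and $f(u,v,g)=S(u,0)$, which is also within $C\varepsilon$ of $\M$.
\end{proof}

\begin{theorem}[Quantitative Geometric Universality]\label{thm:upper}
There is a constant $C_0$ such that for all $w,L\ge C_0$ and $1\le k\le w$,
\[
E(k,w,L)\le
\begin{cases}
C\,\big(w^2L^2\,k\log(2w/k)\big)^{-s/d},&d\ge2,\\[2pt]
C\,\big(w^2L^2\log 2w\big)^{-s},&d=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Take $K=w^2L$. By Lemma~\ref{lem:table}, a $K$-network has width $O(w)$ and depth $O(L)$. Lemma~\ref{lem:stored} with $m=\lfloor(K\lambda)^{1/d}\rfloor$ gives the error $C(w^2L^2\log2w)^{-s/d}$ with one latent variable. For $d\ge2$, we may instead let $m$ be the largest power of two with $m^d\le KLb$. Since $Lb\le2wL\le K$, we have $m\le K$, and Proposition~\ref{prop:guess} gives the error $C(w^2L^2b)^{-s/d}$.

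Let $C_1\ge1$ be such that these networks have latent dimension at most $C_1k$, width at most $C_1w$ and depth at most $C_1L$. Run the constructions with $\lfloor w/C_1\rfloor$ and $\lfloor L/C_1\rfloor$ in place of $w$ and $L$. If $d\ge2$ and $k\ge C_1$, use the second one with $\lfloor k/C_1\rfloor$ in place of $k$. This changes $w^2L^2b$ by a bounded factor. Otherwise use the first one, noting that $b\asymp\log 2w$ when $k<C_1$. Spare latent coordinates are ignored, and a large $C_0$ ensures $m\ge2$.
\end{proof}

\paragraph{Bounded activations.}
By \citet[Theorem 1]{zlz}, a ReLU network of width $w$ and depth $L$ is a uniform limit, on any cube, of networks of width $3w$ and depth $2L$ with the logistic, $\tanh$ or $\arctan$ activation. So Theorem~\ref{thm:upper} holds for these as well. The bounded activation $\sigma(x)-\sigma(x-1)$ consists of two ReLUs, and after rescaling it reproduces $\sigma$ on any bounded set. For this activation the lower bounds below hold too.

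\section{Optimality of the rate}\label{sec:lower}
To prove a lower bound we count the shapes that the image of a generator can take. Whether the image meets a given cube is a disjunction over $R=2^{O(Lb)}$ linear regions. The general estimate for disjunctions multiplies the VC dimension by $\log R$ \citep{st}, which is too much here. In the next lemma $\log R$ enters additively.

\subsection{Counting images}
A \emph{procedure} examines an unknown $\theta\in\R^P$ in $T$ rounds. In round $t$ it chooses at most $q_t\ge1$ polynomials of degree at most $D$, depending only on its own earlier answers, and learns their signs at $\theta$. Its \emph{transcript} is the list of all its answers.

\begin{lemma}\label{lem:trees}
As $\theta$ ranges over $\R^P$, the number of joint transcripts of $R$ procedures has logarithm at most $CP\big(\log R+\sum_{t}\log(2Dq_t)\big)$, where $C$ is absolute.
\end{lemma}
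\begin{proof}
Let $\Theta$ contain one point for each joint transcript. Only finitely many polynomials $p$ can be asked. For each, choose $\eta_p>0$ such that $2\eta_p<|p(\theta)|$ whenever $\theta\in\Theta$ and $p(\theta)\ne0$. A polynomial image of $\R^P$ in $\R^{P+1}$ has measure zero. So for a generic choice of the $\eta_p$, no $P+1$ equations of the form $p=a_p\eta_p$, with distinct $p$ and $a_p\in\{\pm1,\pm2\}$, have a common solution.

For $\theta\in\Theta$, define a closed set $Z_\theta\ni\theta$ as follows. For every $p$ asked by some procedure on input $\theta$, impose
\[
p\ge2\eta_p,\qquad -\eta_p\le p\le\eta_p,\qquad\text{or}\qquad p\le-2\eta_p,
\]
according as $p(\theta)$ is positive, zero or negative. These sets are pairwise disjoint, because the first answer at which two transcripts of a procedure differ concerns the same polynomial.

Choose a point of $Z_\theta$ at which the number of tight inequalities is largest. The tight ones form a system $\Sigma_\theta$ of at most $P$ equations. Let $Y$ be its solution set. By maximality, no further inequality is tight at any point of $Y\cap Z_\theta$. Thus $Y\cap Z_\theta$ is nonempty, open and closed in $Y$, and so $Z_\theta$ contains a component of $Y$. By Theorem~\ref{thm:signs}, at most $(2D)^P$ points of $\Theta$ share the same system.

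It remains to count the systems. The polynomials of $\Sigma_\theta$ are asked by a list of $P$ procedures, with repetitions allowed, and there are $R^P$ lists. Applying Theorem~\ref{thm:signs} in each round to $Pq_t$ polynomials, we see that a given list has at most $\prod_t(CDq_t)^P$ joint transcripts. Given these transcripts, $\Sigma_\theta$ is specified by choosing, for each entry of the list, either nothing or one of its questions together with $a_p$. There are at most $(1+4\sum_tq_t)^P$ choices. Multiplying the four bounds proves the lemma.
\end{proof}

Fix closed axis-parallel cubes $B_1,\dots,B_N\subset\R^n$. The \emph{trace} of a generator $f$ is the set of $j$ for which $f(I_k)$ meets $B_j$.

\begin{lemma}\label{lem:count}
Let $P$ parameters of a ReLU network vary, the others being zero. The logarithm of the number of traces is at most
\begin{enumerate}
\item[(a)] $CP\big(\log N+L(b+\log L)\big)$ for networks in $\mathcal N(k,w,L)$ with $k\le w$;
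\item[(b)] $CP(\log N+U)$ for networks on any fixed feedforward graph with $U$ neurons, latent coordinates included.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use one procedure for each label $(j,i_1,\dots,i_L)$, where $j\le N$ and $1\le i_\ell\le(ew/k)^k$. Thus $\log R\le\log N+O(Lb)$.

Before round $\ell\le L$, the procedure has chosen a set of active neurons in each earlier layer. Replace $\sigma$ by the identity at those neurons and by zero at the others. The preactivations of layer $\ell$ become $w$ affine functions of $z\in\R^k$, whose coefficients are polynomials of degree at most $\ell$ in the parameters $\theta$. The procedure asks for the signs of their minors and so learns which active sets these functions produce. It chooses the $i_\ell$-th set in lexicographic order, or the last one if there are fewer. This takes $2^{O(b)}$ questions.

In a final round it decides whether some $z\in I_k$ has exactly the chosen active sets and is mapped into $B_j$. This is a system of $wL+2k+2n$ strict or weak linear inequalities in $z$. The signs of $2^{O(b+k\log L)}=2^{O(Lb)}$ minors decide it. All the polynomials asked have degree at most $D=(k+1)(L+1)$.

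The active sets of any latent point are chosen under some label. Hence $j$ lies in the trace exactly when some procedure with first index $j$ finds its system solvable. So the joint transcript determines the trace. Apply Lemma~\ref{lem:trees}, using $\log D=O(b+\log L)$.

(b) Use one procedure for each $j$ and each of the at most $2^U$ sets of active neurons, and perform only the final round. It asks $2^{O(U)}$ questions of degree $O(U^2)$.
\end{proof}

\subsection{Manifolds that are hard to generate}
\begin{theorem}[Lower Bound]\label{thm:lower}
For all $L\ge1$ and $1\le k\le w$,
\[
E(k,w,L)\ge c\,\Big(w^2L^2\big(k\log(2w/k)+\log L\big)\Big)^{-s/d}.
\]
If $d=1$, the bound holds with $k$ replaced by $1$ on the right.
\end{theorem}
\begin{proof}
For small $h>0$, choose $N\ge ch^{-d}$ points $x_j$ on the unit sphere $S^d\subset\R^{d+1}\subset\R^n$ with $|x_i-x_j|\ge3h$ for $i\ne j$. Fix a smooth $\psi:\R^{d+1}\to[0,1]$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. For $\omega\in\{0,1\}^N$ let
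\[
\M_\omega=\Big\{\kappa\Big(1+h^s\sum_j\omega_j\psi\big((x-x_j)/h\big)\Big)x:\ x\in S^d\Big\}.
\]
The bumps have disjoint supports, so the perturbation has $i$-th derivatives $O(h^{s-i})$ for $i\le r+1$. The same holds after composition with a fixed parametrization of $S^d$ from Lemma~\ref{lem:param}, and this bounds the $C^s$ norm. Hence $\M_\omega\in\mathfrak M$ for a small constant $\kappa$.

If $\omega_j=0$, then $\kappa x_j\in\M_\omega$. If $\omega_j=1$, the Euclidean distance from $\kappa x_j$ to $\M_\omega$ is at least $\kappa h^s/2$. Indeed, the points with $|x-x_j|\le h/2$ have norm $\kappa(1+h^s)$, and the others are at distance at least $\kappa h/2$. Let $\delta=c_1h^s$ with a small constant $c_1$, and let $B_j$ be the cube of radius $\delta$ around $\kappa x_j$. A generator whose image is $\delta$-close to $\M_\omega$ has trace $\{j:\omega_j=0\}$.

If $E(k,w,L)<\delta$, all $2^N$ traces therefore occur. Lemma~\ref{lem:count}(a), with $P=O(w^2L)$, gives $N\le CP(\log N+L(b+\log L))$. Since $\log P=O(b+\log L)$, it follows that
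\[
h^{-d}\le Cw^2L^2(b+\log L).
\]
Taking $h^{-d}$ to be a sufficiently large constant multiple of $w^2L^2(b+\log L)$ proves the first claim.

Now let $d=1$. Choose the $x_j$ on the upper half circle, at distance at least $3h$ from $(\pm1,0)$, and give the mirror image $\bar x_j$ on the lower half the same bump as $x_j$. Suppose that $f(I_k)$ is $\delta$-close to $\M_\omega$. Restrict $f$ to a segment joining latent points that are mapped within $\delta$ of $(\kappa,0)$ and $(-\kappa,0)$. The restriction is a network $\gamma\in\mathcal N(1,w,L)$ whose image stays within $\delta$ of $\M_\omega$.

Project $\gamma$ to the plane of the circle. Its unsigned angle with $(1,0)$ varies continuously from $O(\delta)$ to $\pi-O(\delta)$. So for each $j$ the projection meets the ray through $x_j$ or the ray through $\bar x_j$. At that moment, a nearest point of $\M_\omega$ has direction within $O(\delta)<h$ of this ray. If $\omega_j=0$ there is no bump in that direction, and so $\gamma$ comes within $C_2\delta$ of $\kappa x_j$ or $\kappa\bar x_j$, with $C_2$ independent of $c_1$. If $\omega_j=1$ and $c_1$ is small, it does not. Thus the trace of $\gamma$ on the $2N$ cubes of radius $C_2\delta$ around these points determines $\omega$. We conclude as before, with $k=1$.
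\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish \eqref{eq:law}. The same arguments show that depth can be dispensed with.

\begin{corollary}[Bounded Depth Is Optimal]\label{cor:size}
Let $d\ge2$, and consider ReLU generators on arbitrary feedforward graphs, with any latent dimension. Let $U(\varepsilon)$ be the least number of neurons, latent coordinates included, that suffices to approximate each $\M\in\mathfrak M$ within Hausdorff distance $\varepsilon$. Define $P(\varepsilon)$ in the same way for nonzero parameters. Then, as $\varepsilon\to0$,
\[
U(\varepsilon)\asymp\varepsilon^{-d/(3s)},\qquad P(\varepsilon)\asymp\varepsilon^{-d/(2s)},
\]
and each order is attained by layered networks of depth independent of $\varepsilon$. In contrast, layered networks of fixed depth and fixed latent dimension need at least a constant multiple of $\varepsilon^{-d/s}/\log(1/\varepsilon)$ nonzero parameters.
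\end{corollary}
\begin{proof}
For the upper bound on $U$, take $k=w$ and a constant $L$ in Theorem~\ref{thm:upper}. For the upper bound on $P$, use Proposition~\ref{prop:guess} with $L=1$ and $k=K=w$, so that $b=w$. Let $m$ be the largest power of two with $m^d\le w^2$. A $w$-table is a single hidden layer with $O(w)$ parameters. The generator therefore has bounded depth, $O(w)$ parameters and error $O(w^{-2s/d})$.

For the lower bounds, the manifolds $\M_\omega$ force $2^N$ traces with $N\asymp\varepsilon^{-d/s}$. The complete feedforward graph on $U$ neurons has $O(U^2)$ parameters, and there are at most $U$ choices of $k$. Lemma~\ref{lem:count}(b) gives $N\le CU^2(\log N+U)$, so $N=O(U^3)$. A network with $P$ nonzero parameters has at most $P$ neurons with a nonzero outgoing weight, and the other neurons can be deleted. This leaves $2^{O(P\log P)}$ graphs, so $N\le CP(\log N+P)$ and $N=O(P^2)$. If $k$ and $L$ are fixed, Lemma~\ref{lem:count}(a) with $w=\max(P,k)$ gives $N=O_{k,L}(P\log(NP))$ instead.
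\end{proof}

\section{Generators with one hidden layer}\label{sec:shallow}
The networks of \citet{ko} have one hidden layer and $k=d$. With the bounded activation $\sigma(x)-\sigma(x-1)$, such networks need $c\,\varepsilon^{-d/s}/\log(1/\varepsilon)$ neurons on $\mathfrak M$, by Corollary~\ref{cor:size}. We now let the latent space be wider than the hidden layer, and the exponent drops to at most $2$. In the next theorem and its proof, constants depend only on $n$ and $\varphi$.

\begin{theorem}[Shallow Universality with a Dimension-Free Exponent]\label{thm:shallow}
Let $\varphi:\R\to\R$ be continuous, with distinct finite limits at $\pm\infty$. Let $\M\subset\R^n$ be a compact set in which every point is joined to a fixed point $x_0$ by a path of length at most $R$. Let $0<\varepsilon\le R$, and let $x_1,\dots,x_k\in\M$ be an $\varepsilon$-net of $\M$ with $k\ge2$. There is a network $f:I_k\to\R^n$ with activation $\varphi$ and one hidden layer of at most $C(R/\varepsilon)^2\log k$ neurons such that $d_H(f(I_k),\M)\le C\varepsilon$.
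\end{theorem}
\begin{proof}
By adjusting the output layer, we may assume that $x_0=0$, $\varphi(-\infty)=0$ and $\varphi(+\infty)=1$. Put $\rho=\lceil2\log k\rceil$, $\eta=\varepsilon/\rho$ and $T=n\lceil R/\eta\rceil$. Sample the path from $0$ to $x_j$ at spacing at most $\eta$, round down to $\eta\Z^n$, and change one coordinate at a time. This gives a lattice path with $T_j\le T$ steps, each of length $\eta$ along an axis. Its vertices are within $2\eta\le\varepsilon$ of $\M$, and it ends within $\varepsilon$ of $x_j$.

\emph{Sharing neurons between paths.} For each time $t\le T$ and each of the $2n$ possible steps, create a pool of $p=\lceil2eT/\rho\rceil$ neurons. Neuron $i$ thus has a time $t_i$ and a step $v_i$. The number of neurons is $2nTp=O((R/\varepsilon)^2\rho)$. For each of its steps, path $j$ picks a neuron from the corresponding pool, uniformly and independently. Let $S_j$ be the set it picks. For $j\ne j'$,
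\[
\Pr\big(|S_j\cap S_{j'}|\ge\rho\big)\le\binom T\rho p^{-\rho}\le2^{-\rho}\le k^{-2}.
\]
So we can fix a choice with $|S_j\cap S_{j'}|\le\rho$ for all $j\ne j'$. For $z\in[0,2\cdot4^T]^k$ define
\[
a_i(z)=4^{-t_i}\sum_{j:\,i\in S_j}z_j-\sum_{j:\,i\notin S_j}z_j-1,\qquad f(z)=\sum_iv_i\,\varphi(\Lambda a_i(z)).
\]
Call neuron $i$ \emph{on} if $a_i\ge1$ and \emph{off} if $a_i\le-1/4$. Choose $\Lambda$ so large that replacing $\varphi$ by $1$ at neurons that are on, and by $0$ at neurons that are off, changes $f$ by at most $\varepsilon$.

If $z_j=2\cdot4^T$ and the other coordinates vanish, the neurons of $S_j$ are on and all others are off. Then $f(z)$ is within $2\varepsilon$ of $x_j$. So every point of $\M$ is within $3\varepsilon$ of the image.

For the converse, we claim that every $z$ has an index $j$ and a time $t^*\ge0$ with the following property: apart from $O(\rho)$ exceptions, the neurons of $S_j$ with $t_i\le t^*$ are on and all other neurons are off. Each exception changes the output by $O(\eta)$. The claim therefore puts $f(z)$ within $O(\varepsilon)$ of a vertex of the $j$-th lattice path, which finishes the proof.

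\emph{Proof of the claim.} At $z=0$ all neurons are off. Otherwise put $Z=\sum_jz_j$, $\mu_j=z_j/Z$ and $\pi_i=\sum_{j:\,i\in S_j}\mu_j$. Since $a_i\le Z(5\pi_i/4-1)-1$, every neuron with $\pi_i\le4/5$ is off.

Suppose first that all $\mu_j\le1/5$. We have
\[
\sum_i\Big(\pi_i^2-\sum_{j:\,i\in S_j}\mu_j^2\Big)=\sum_{j\ne j'}\mu_j\mu_{j'}|S_j\cap S_{j'}|\le\rho .
\]
The terms on the left are nonnegative, and a term with $\pi_i>4/5$ is at least $\pi_i(\pi_i-1/5)>1/3$. So all but $3\rho$ neurons are off, and we take $t^*=0$.

Suppose next that $\mu_j>1/5$ for some $j$. Then all neurons outside $S_j$ are off. Put $Y=Z-z_j$ and $Y_i=\sum_{j'\ne j:\,i\in S_{j'}}z_{j'}$. Since $\sum_{i\in S_j}Y_i\le\rho Y$, all but $4\rho$ neurons of $S_j$ have $Y_i\le Y/4$. For these neurons,
\[
4^{-t_i}z_j-(Y+1)\le a_i\le4^{-t_i}z_j-(Y+1)/2 .
\]
Let $t^*$ be the largest $t\in\{1,\dots,T_j\}$ with $4^{-t}z_j\ge2(Y+1)$, or $0$ if there is none. Such a neuron is on if $t_i\le t^*$ and off if $t_i\ge t^*+3$. At most two neurons of $S_j$ have times in between, and the claim follows.
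\end{proof}

A smooth compact connected $d$-manifold has finite intrinsic diameter and an $\varepsilon$-net of $O(\varepsilon^{-d})$ points. Hence $O(\varepsilon^{-2}\log(1/\varepsilon))$ hidden neurons suffice for it, and the bound is uniform on $\mathfrak M$. For $d>2s$ this is below the lower bound at $k=d$ stated above. For $d>6s$ it also shows that the latent coordinates cannot be left out of the count in Corollary~\ref{cor:size}.

\section{Conclusion and future work}
We have found the order of the error in the Geometric Universality Theorem as a function of width, depth and latent dimension. For manifolds of dimension at least two, a generator can do polynomially better than the optimal rate for approximating a parametrization with the same width and depth.

Several questions remain. Our two bounds differ by a power of $\log L$ when $\log L\gg k\log(2w/k)$; a gap of the same kind is open for function approximation with unrestricted weights \citep{nagler}. We do not know the optimal rate for $k>w$, nor whether the exponent $2$ in Theorem~\ref{thm:shallow} is the best one valid in all dimensions. Finally, like the original theorem, our results concern the generated set. Correct guesses occupy a tiny part of the latent cube, so the construction does not control the generated distribution. It would be interesting to know whether a large latent space gives a similar gain in the Wasserstein distance.

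\begin{thebibliography}{99}\small
\bibitem[Bailey and Telgarsky(2018)]{bailey} B.~Bailey and M.~Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem[Bartlett et~al.(1998)]{bmm} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
\bibitem[Bartlett et~al.(2019)]{bhlm} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Beyersdorff et~al.(2013)]{beyersdorff} O.~Beyersdorff et al. Verifying proofs in constant depth. \emph{ACM Trans. Comput. Theory}, 5, 2013.
\bibitem[Bj\"orner et~al.(1999)]{om} A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~Ziegler. \emph{Oriented Matroids}. Cambridge University Press, 2nd edition, 1999.
\bibitem[Cook and Reckhow(1979)]{cook} S.~Cook and R.~Reckhow. The relative efficiency of propositional proof systems. \emph{J. Symbolic Logic}, 44, 1979.
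\bibitem[Dahal et~al.(2022)]{dahal} B.~Dahal, A.~Havrilla, M.~Chen, T.~Zhao, and W.~Liao. On deep generative models for approximation and estimation of distributions on manifolds. \emph{NeurIPS}, 2022.
\bibitem[Daubechies et~al.(2022)]{daub} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55, 2022.
\bibitem[Goldberg and Jerrum(1995)]{gj} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Khrulkov and Oseledets(2019)]{ko} V.~Khrulkov and I.~Oseledets. Universality theorems for generative models. arXiv:1905.11520, 2019.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
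\bibitem[Lu et~al.(2021)]{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.
\bibitem[Milnor(1964)]{milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. AMS}, 15, 1964.
\bibitem[Nagler(2026)]{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem[Nisan and Wigderson(1994)]{nw} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 49, 1994.
\bibitem[Pollack and Roy(1993)]{pr} R.~Pollack and M.-F.~Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.
\bibitem[Sabato and Tishby(2012)]{st} S.~Sabato and N.~Tishby. Multi-instance learning with any hypothesis class. \emph{JMLR}, 13, 2012.
\bibitem[Shen et~al.(2022)]{shen} Z.~Shen, H.~Yang, and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157, 2022.
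\bibitem[Wang et~al.(2025)]{wang} K.~Wang, H.~Niu, Y.~Wang, and D.~Li. Deep generative models: complexity, dimensionality, and approximation. \emph{JMLR}, 26, 2025.
\bibitem[Warren(1968)]{warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. AMS}, 133, 1968.
\bibitem[Yang(2024)]{yang} Y.~Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.
\bibitem[Yang et~al.(2022)]{ylw} Y.~Yang, Z.~Li, and Y.~Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 145, 2022.
\bibitem[Yarotsky(2017)]{yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem[Yarotsky(2018)]{yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem[Yarotsky and Zhevnerchuk(2020)]{yz} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. \emph{NeurIPS}, 2020.
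\bibitem[Zhang et~al.(2024)]{zlz} S.~Zhang, J.~Lu, and H.~Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{JMLR}, 25, 2024.
\end{thebibliography}

\end{document}
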